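# An Iterated-Logarithm Threshold for Posterior-Induced Collective Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds that let a structured predictor generalize from one large example rely on *collective stability*, which is usually obtained by making inference strongly convex. Exact MAP inference can be unstable even on a chain. We ask whether a PAC-Bayes posterior that adds independent Gaussian noise to the unary scores can supply the missing stability. The answer depends on the graph, and we locate the threshold exactly. Fix a nondecreasing $f\ge1$, and consider the $n$-node graphs that, for every $k$, break into pieces of size at most $k$ after deleting $nf(k)/\sqrt k$ edges. All perturbed pairwise models with bounded couplings generalize from one example on these graphs if and only if $\liminf_k f(k)/\sqrt{\ln\ln k}=0$. For every $f$, we prove a PAC-Bayes bound and a matching minimax lower bound. In particular, one example suffices on bounded-degree planar graphs, but not on the three-dimensional grid.

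## 1 INTRODUCTION

London et al. (2014) proved PAC-Bayes bounds for structured prediction that improve with the size $n$ of each example as well as with the number $m$ of examples. Their bounds require that editing one input move the joint prediction only slightly in 1-norm. This stability comes from strongly convex inference, and the posterior serves to avoid the hypotheses that lack it.

That strategy fails when every hypothesis lacks it. Take a chain with labels $\pm1$ and score $w_1\sum_v x_vy_v+w_2\sum_v\mathbb 1\{y_v=y_{v+1}\}$, where $w_1,w_2>0$. Let the input be $(\pm1,0,\dots,0)$ with a fair sign, and let all true labels be $+1$. MAP inference copies the first input to every node. The Hamming loss is therefore a fair coin, whatever the weights and the length of the chain.

In this paper, we ask whether the posterior can *create* stability. The simplest candidate adds independent Gaussian noise to every unary score, which gives a perturb-and-MAP predictor. Individual draws remain unstable, since real-valued inputs can cancel any fixed noise, but their average may be stable. The noise moves the score of a $k$-node region by about $\sqrt k$, and it competes with the edges that tie the region to the rest of the graph. This suggests a threshold at cuts of size roughly $\sqrt k$, which is where planar graphs lie.

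We show that the threshold is $\sqrt{k\ln\ln k}$. More precisely, on the class described in the abstract, the worst-case error in estimating the risk has order

$$
\frac1{\sqrt m}\,\min\left\{1,\ \min_{k\le n}\frac{f(k)}{\sqrt{\ln\ln (k+16)}}\right\}.
$$

For constant $f$, an example with $n$ nodes is thus worth $\Theta(\ln\ln n)$ independent samples in the worst case.

We first construct a coupling of two Gaussian fields in which one exceeds the other, by an iterated-logarithm margin, on blocks covering almost all nodes. From it we deduce that the posterior mean prediction is close, on every input, to a uniformly stable one. This yields a PAC-Bayes bound for exact MAP and exact marginal inference, with no margin or strong convexity assumption. Finally, we construct subgraphs of the cubic lattice on which no estimator of the risk does better.

### 1.1 Related Work

Generalization from one example was studied by London et al. (2013, 2014, 2016) and by Boll and Schnörr (2023). These results assume that the predictor or its loss is stable, at least on good inputs and hypotheses. London et al. (2016) cover MAP prediction, but through a margin surrogate that can far exceed the Hamming loss. Perturb-and-MAP models were introduced by Papandreou and Yuille (2011). The generalization bounds of Keshet et al. (2011), Hazan et al. (2013) and Ghoshal and Honorio (2018) for perturbed predictors need many examples. Orabona et al. (2014) prove concentration of the perturbed maximum *value*, whereas we must control the maximizer. Approximating inference by cutting a graph into blocks is standard (e.g., Jung and Shah, 2007).

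The $\sqrt k$ heuristic is due to Imry and Ma (1975), and Aizenman and Wehr (1990) made it rigorous on $\mathbb Z^2$. The closest result to our upper bound is that of Dario et al. (2021). For general spin systems in an $L\times L$ box, they bound the effect of boundary conditions by $O((\ln\ln L)^{-1/4})$ for spatial averages, and by $O((\ln\ln L)^{-1/8})$ for weighted averages such as a loss. We borrow their idea of searching many scales for a block with an atypical field average. Our coupling gives exponent $1/2$ for weighted averages in pairwise models and needs no lattice. That exponent is what locates the threshold.

Our lower bound is an ordering theorem for a random-field Ising model. Ordering on $\mathbb Z^3$ was proved by multiscale arguments by Imbrie (1985) and Bricmont and Kupiainen (1988). Like Ding and Zhuang (2024), we control energy differences through symmetry and concentration. The new difficulty is to retain order when the cuts have size only $\sqrt{k\ln\ln k}$, rather than $k^{2/3}$.

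## 2 PRELIMINARIES

Fix a graph $G=(\mathcal V,\mathcal E)$ with $n$ nodes. An example is a random vector $\mathbf Z=(Z_v)_{v\in\mathcal V}\sim\mathbb P$, where $Z_v=(X_v,Y_v)$. Inputs lie in a standard Borel space, and labels in a set $\mathcal Y$ of size $q$. A predictor $h$ returns a probability vector $h_v(\mathbf x)$ on $\mathcal Y$ at each node. For a cost $\ell:\mathcal Y^2\to[0,1]$, its loss is

$$
L(h,\mathbf z)\triangleq\frac1n\sum_{v}\langle \ell(y_v,\cdot),h_v(\mathbf x)\rangle .
$$

The training set $\hat{\mathbf Z}$ consists of $m$ independent examples.

We measure dependence within an example as London et al. (2014) do. Fix orderings $\pi_1,\dots,\pi_n$ of $\mathcal V$ such that $\pi_i$ and $\pi_{i+1}$ agree in their first $i$ places. The matrix $\boldsymbol\Theta$ is upper triangular with unit diagonal. Its $(i,j)$ entry, for $i<j$, is the supremum of the total variation distance between the conditional laws of $\mathbf Z_{\pi_i(j:n)}$ given two values of $\mathbf Z_{\pi_i(1:i)}$ that differ only in the last place. Product distributions have $\|\boldsymbol\Theta\|_\infty=1$.

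We use their Theorem 1 in the case with no bad inputs: if changing one coordinate changes $\varphi$ by at most $\beta$, then for all real $\tau$,

$$
\mathbb E\, e^{\tau(\varphi(\mathbf Z)-\mathbb E\varphi(\mathbf Z))}\le\exp\left(n\tau^2\beta^2\|\boldsymbol\Theta\|_\infty^2/8\right).\tag{1}
$$

Throughout, $C$ and $c$ denote positive absolute constants.

## 3 STRUCTURED PREDICTORS

A parameter $\mathbf w$ specifies unary scores $\theta_v(y_v;x_v)$, pairwise scores $\theta_{uv}(y_u,y_v;x_u,x_v)$ and a temperature $\kappa\ge0$. Pairwise templated Markov random fields are an example. We say that $\mathbf w$ has *coupling at most $J$* if, for each edge and input, any two entries of the pairwise table differ by at most $J$. The unary scores are unrestricted.

**Definition 1.** Fix $\sigma>0$, and let $\mathbf g=(g_v(y))_{v\in\mathcal V,y\in\mathcal Y}$ be independent standard Gaussians. The *perturbed predictor* $h_{\mathbf w,\mathbf g}$ returns the node marginals of the distribution $\mu$ on $\mathcal Y^{\mathcal V}$ that maximizes

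$$
\mathop{\mathbb E}_{\mathbf y\sim\mu}\Big[\sum_v\big(\theta_v(y_v)+\sigma g_v(y_v)\big)+\sum_{uv\in\mathcal E}\theta_{uv}(y_u,y_v)\Big]+\kappa H(\mu),\tag{2}
$$

where $H$ is the entropy.

For $\kappa>0$ this is exact marginal inference. For $\kappa=0$ it is exact MAP inference, and the maximizer is almost surely unique.

Let $L(\mathbf w,\mathbf z)\triangleq\mathbb E_{\mathbf g}L(h_{\mathbf w,\mathbf g},\mathbf z)$. We write $\overline L(\mathbf w)$ for its mean under $\mathbb P$, and $L(\mathbf w,\hat{\mathbf Z})$ for its training average. Replacing $\mathbf w$ by a posterior $\mathbb Q$ denotes a further average over $\mathbf w\sim\mathbb Q$. The noise has the same law under the prior and the posterior, so it adds nothing to their divergence.

### 3.1 Fragmentation

**Definition 2.** The *fragmentation profile* $\phi_G(k)$ is $1/n$ times the least number of edges cut by a partition of $\mathcal V$ into parts of size at most $k$. For nondecreasing $f:\mathbb N\to[1,\infty)$, let $\mathcal G_f$ be the class of graphs with $\phi_G(k)\le f(k)/\sqrt k$ for $1\le k\le n$. Define

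$$
\lambda(k)\triangleq\sqrt{\ln\ln(k+16)},\qquad r_f(n)\triangleq\min\Big\{1,\ \min_{1\le k\le n}\frac{f(k)}{\lambda(k)}\Big\}.
$$

Note that $\lambda\ge1$ and $r_f(n)\ge1/\lambda(n)$. Moreover, $r_f$ is nonincreasing, and it tends to zero exactly when $\liminf_k f(k)/\sqrt{\ln\ln k}=0$.

## 4 COLLECTIVE STABILITY

Following London et al. (2013), $h$ has *$\beta$-uniform collective stability* if $\|h(\mathbf x)-h(\mathbf x')\|_1\le\beta$ whenever $\mathbf x$ and $\mathbf x'$ differ at one node. London et al. (2014) relax this by excusing some inputs or hypotheses. We instead excuse a small fraction of the output.

**Definition 3.** A predictor $h$ has *$(\beta,\epsilon)$-approximate collective stability* if some $h'$ with $\beta$-uniform collective stability satisfies $\|h(\mathbf x)-h'(\mathbf x)\|_1\le\epsilon n$ for all $\mathbf x$.

For a partition $\mathcal P$, let $h^{\mathcal P}_{\mathbf w,\mathbf g}$ be the perturbed predictor obtained after deleting the edges between parts. In this predictor, an input affects only its own part.

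**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $G\in\mathcal G_f$, and put*

$$
\rho\triangleq C_0\left(1+J\sqrt q/\sigma\right)r_f(n).
$$

*There is a partition $\mathcal P$ into parts of size at most $n^{1/4}$ such that, for every $\mathbf w$ with coupling at most $J$, every $\mathbf x$, and every $\mathbf a\in[0,1]^{\mathcal V\times\mathcal Y}$,*

$$
\mathbb E_{\mathbf g}\left|\left\langle\mathbf a,\ h_{\mathbf w,\mathbf g}(\mathbf x)-h^{\mathcal P}_{\mathbf w,\mathbf g}(\mathbf x)\right\rangle\right|\le\rho n.\tag{3}
$$

*Consequently, $\mathbb E_{\mathbf g}h_{\mathbf w,\mathbf g}$ has $(2n^{1/4},2\rho)$-approximate collective stability.*

The proof is in Appendix B. The bound is uniform in $\kappa$, so it survives the limit in which inference loses all curvature. The absolute value lies inside the expectation, so (3) also controls the loss of a single sampled predictor.

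## 5 STATISTICAL TOOLS

A *hierarchy* is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_N$ of $\mathcal V$ in which each $B\in\mathcal P_j$, for $j<N$, lies in a *parent* $B^+\in\mathcal P_{j+1}$ with $|B^+|\ge4|B|$. We call the parts of these partitions *blocks*.

**Lemma 1.** *Fix a hierarchy with $N\ge3$, and let $t=\sqrt{\ln N}$. On a common probability space, there are standard Gaussian vectors $\xi,\xi'\in\mathbb R^{\mathcal V}$ and a random family $\mathcal S$ of disjoint blocks such that:*

1. *on each $B\in\mathcal S$, the difference $\xi'-\xi$ is a constant $s_B\ge t/(2\sqrt{|B|})$;*
2. $\sum_{j=1}^N\max_{B\in\mathcal P_j}\Pr\{B\in\mathcal S\}\le1$*;*
3. *each node is left uncovered by $\mathcal S$ with probability at most $C/t^2$.*

The proof is in Appendix A. It reveals block averages of two independent fields from coarse to fine. Once the second field leads by order $t$ standard deviations on a block, it makes their remaining fluctuations on that block identical.

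To use the lemma, we point $\xi$ in the direction $\mathbf a$. Raising the field on a block can only increase that block's contribution to $\langle\mathbf a,h\rangle$, up to a boundary error. So any prediction under $\xi'$ nearly dominates any prediction under $\xi$. Since the two fields have the same law, the exact and block predictions must nearly agree in direction $\mathbf a$.

## 6 PAC-BAYES BOUNDS

### 6.1 Upper Bound

Theorem 1 splits the loss into a stable term and a uniformly small remainder. We apply the change-of-measure argument (McAllester, 1999) to each. Details are in Appendix B.

**Theorem 2.** *Fix $G\in\mathcal G_f$, $J>0$, $\delta\in(0,1)$ and a prior $\mathbb H$ on parameters, and let $\rho$ be as in Theorem 1. With probability at least $1-\delta$ over $\hat{\mathbf Z}$, every posterior $\mathbb Q$ satisfies*

$$
\left|\overline L(\mathbb Q)-L(\mathbb Q,\hat{\mathbf Z})\right|\le\eta+2\rho\min\{1,\Lambda\}+\frac{\|\boldsymbol\Theta\|_\infty}{n^{1/4}}\Lambda,
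$$

*where $\eta$ is the $\mathbb Q$-probability that the coupling exceeds $J$, and*

$$
\Lambda\triangleq\sqrt{\frac{D_{\mathrm{KL}}(\mathbb Q\|\mathbb H)+\ln(3/\delta)}{m}}.
$$

Suppose that $r_f(n)\to0$, $\eta=0$ and $\|\boldsymbol\Theta\|_\infty=O(1)$. Then the bound vanishes for $m=1$ whenever the divergence is $o(\sqrt n)$. For bounded divergence it is $O(r_f(n)/\sqrt m)$.

### 6.2 Lower Bound

This rate cannot be improved, even for one fixed model, independent nodes and an arbitrary estimator.

**Theorem 3.** *There are absolute constants $J_0,n_0,c>0$ with the following property. For every $f$, $n\ge n_0$ and $\sigma>0$, there are an $n$-node subgraph $G\in\mathcal G_f$ of the cubic lattice and a binary MAP model $\mathbf w$ on $G$, with coupling at most $J_0\sigma$, such that for every $m$ and every estimator $T$, some product distribution $\mathbb P$ satisfies*

$$
\Pr\left\{\left|T(\hat{\mathbf Z})-\overline L(\mathbf w)\right|\ge\frac{c\,r_f(n)}{\sqrt m}\right\}\ge\frac14
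$$

*under the Hamming loss.*

The proof is in Appendix C. The empirical loss is unbiased, so its overestimates and underestimates have equal expectation. The lower bound therefore applies, in expectation, to the one-sided gap as well.

Say that *one example suffices* on a class of graphs if, for all fixed $q,J,\sigma$, we have $\mathbb E|\overline L(\mathbf w)-L(\mathbf w,\mathbf Z)|\to0$ as $n\to\infty$. The convergence must be uniform over graphs in the class, costs, models with coupling at most $J$, and product distributions. Apply Theorem 2 with $\mathbb Q=\mathbb H$ a point mass, and Theorem 3 with $T$ the empirical loss, to obtain the threshold.

**Corollary 1.** *One example suffices on $\mathcal G_f$ if and only if*

$$
\liminf_{k\to\infty}\frac{f(k)}{\sqrt{\ln\ln k}}=0 .
$$

## 7 EXAMPLES

### 7.1 Planar Graphs

Removing $O(n/\sqrt k)$ suitable nodes from a planar graph leaves components of size at most $k$ (Lipton and Tarjan, 1980). Planar graphs of maximum degree at most $\Delta\ge1$ therefore lie in $\mathcal G_f$ with $f\equiv C\Delta$.

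**Corollary 2.** *On such graphs, Theorems 1 and 2 hold with*

$$
\rho\le\frac{C\Delta\,(1+J\sqrt q/\sigma)}{\sqrt{\ln\ln(n+16)}}.
$$

The same holds, with a different constant, for graphs excluding any fixed minor (Alon et al., 1990). Any fixed amount of noise thus makes exact inference generalize from one image or one planar mesh, however strong or frustrated the bounded interactions are.

### 7.2 Three-Dimensional Grids

The model behind Theorem 3 is a familiar one from segmentation. It has a linear unary template and an attractive Potts template whose strength depends on the inputs. Setting that strength to zero on the unused edges places it on the full grid (Appendix C.4).

**Corollary 3.** *On every sufficiently large $L\times L\times L$ grid, there is a binary attractive MAP model with coupling at most $J_0\sigma$ for which the conclusion of Theorem 3 holds with $r_f(n)$ replaced by $1$.*

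For this model, a labeled volume of any size is worth only a constant number of samples.

## 8 CONCLUSION

Independent Gaussian noise in the posterior can replace strong convexity as a source of collective stability, and it does so on the classes $\mathcal G_f$ precisely below an iterated-logarithm threshold. The result marks the boundary of what is possible; the rates near that boundary are too slow to give useful numerical certificates. Sharpness is for each class $\mathcal G_f$ as a whole, and subclasses such as planar graphs may admit faster rates. We have not treated Gumbel noise or noise correlated across nodes.

## A PROOF OF LEMMA 1

Let $\xi,\tilde\xi$ be independent standard Gaussian vectors. For each block, set

$$
S_B\triangleq\frac{1}{\sqrt{2|B|}}\sum_{v\in B}(\tilde\xi_v-\xi_v),\qquad U_B\triangleq\frac{S_B-\tau_BS_{B^+}}{\sqrt{1-\tau_B^2}},
$$

where $\tau_B\triangleq\sqrt{|B|/|B^+|}\le1/2$. For $B\in\mathcal P_N$, take $\tau_B=S_{B^+}=0$.

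Each $U_B$ is standard normal. Below the top level, its coefficients as a linear form in $\tilde\xi-\xi$ are supported on $B^+$ and sum to zero. For any proper ancestor $B'$, the coefficients of $U_{B'}$ are constant on $B^+$. The variables $U_B$ along a chain of nested blocks are therefore independent.

Call $B$ *stopped* if $U_B\ge t$ and $U_{B'}<t$ for all proper ancestors $B'$. Stopped blocks are disjoint. With $p\triangleq\Pr\{U_B\ge t\}$, a block of $\mathcal P_j$ is stopped with probability $p(1-p)^{N-j}$. Let $\mathcal S$ consist of the stopped blocks with $|S_{B^+}|\le t$. Property 2 follows.

**Construction of $\xi'$.** On each stopped block $B$, put

$$
\xi'_v\triangleq\xi_v-\operatorname{avg}_B\xi+\operatorname{avg}_B\tilde\xi .
$$

Elsewhere put $\xi'_v\triangleq\tilde\xi_v$.

For a fixed family $\mathcal F$ of disjoint blocks, let $O_{\mathcal F}$ be the orthogonal involution that exchanges the mean-zero parts of $\xi$ and $\tilde\xi$ on each member of $\mathcal F$. The event that $\mathcal F$ is the family of stopped blocks depends only on sums over blocks not strictly contained in a member of $\mathcal F$. The map $O_{\mathcal F}$ preserves these sums. So it maps the event onto itself, and it preserves Gaussian measure. On this event, $\xi'$ is the second component of $O_{\mathcal F}(\xi,\tilde\xi)$. Summing over $\mathcal F$ shows that $\xi'$ is standard Gaussian.

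For $B\in\mathcal S$, we have $S_B\ge(\sqrt3-1)t/2$. On $B$, therefore, $\xi'-\xi=\sqrt{2/|B|}\,S_B\ge t/(2\sqrt{|B|})$. This is Property 1.

**Coverage.** The standard Gaussian tail bound gives $p\ge1/(6t\sqrt N)$. A node thus lies in no stopped block with probability $(1-p)^N\le e^{-\sqrt N/(6t)}\le C/t^2$.

Given that $B$ is stopped, the variables $U_{B'}$ of its proper ancestors are normals conditioned to be below $t$. Each has second moment at most $2$. Unrolling the definition of $U$ bounds $|S_{B^+}|$ by the sum of their absolute values with weights $1,\frac12,\frac14,\dots$. By the Minkowski and Markov inequalities,

$$
\Pr\{|S_{B^+}|>t\mid B\text{ stopped}\}\le8/t^2.
$$

A node lies in at most one stopped block, so Property 3 follows. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proof of Theorem 1

Let $k\le n$ minimize $f(k)/\lambda(k)$, and let $k_0$ be a large absolute constant. If $r_f(n)=1$ or $k<k_0$, then $\rho\ge1$ for large $C_0$, and the partition into singletons works. Otherwise $r_f(n)=f(k)/\lambda(k)$. Let $N$ be the largest integer with $3\cdot12^N\le k^{1/4}$. By the choice of $k_0$, we have $N\ge3$ and $t^2=\ln N\ge\lambda(k)^2/2$.

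**Step 1: a hierarchy with small boundaries.** Start from $\mathcal P_{N+1}=\{\mathcal V\}$ and work downward. Intersect each part of $\mathcal P_{j+1}$ with a partition attaining $\phi_G(12^j)$. Within that part, merge pieces greedily, closing a group once its size reaches $12^j$, and add any leftover to the last group. The resulting partition $\mathcal P_j$ has part sizes in $[12^j,3\cdot12^j)$.

Thus $\mathcal P_1,\dots,\mathcal P_N$ is a hierarchy, and $\mathcal P_j$ cuts at most $\sum_{i\ge j}nf(k)12^{-i/2}\le\frac32nf(k)12^{-j/2}$ edges. Writing $\partial B$ for the edges leaving $B$, we obtain

$$
\sum_{B\in\mathcal P_j}|\partial B|\sqrt{|B|}\le6nf(k).\tag{4}
$$

Take $\mathcal P\triangleq\mathcal P_N$.

**Step 2: local optimality.** Fix $\mathbf w$ and $\mathbf x$, and add constants so that the pairwise scores lie in $[0,J]$. Let $F_B^{\mathbf g}(\mu)$ be the objective (2) of the subgraph induced by $B$, evaluated at the marginal $\mu_B$.

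Let $\mu$ maximize (2), and let $\nu$ be any distribution on labelings. By subadditivity of entropy,

$$
F^{\mathbf g}_B(\nu)+F^{\mathbf g}_{B^c}(\mu)\le F^{\mathbf g}_{\mathcal V}(\nu_B\otimes\mu_{B^c})\le F^{\mathbf g}_{\mathcal V}(\mu)\le F^{\mathbf g}_B(\mu)+F^{\mathbf g}_{B^c}(\mu)+J|\partial B|.
$$

Hence, for every block,

$$
F_B^{\mathbf g}(\nu)-F_B^{\mathbf g}(\mu)\le J|\partial B|.\tag{5}
$$

The same argument applies to the maximizer that defines $h^{\mathcal P}_{\mathbf w,\mathbf g}$, since no edge inside a block is deleted.

**Step 3: comparison.** Let $\psi_B(\mu)\triangleq\sum_{v\in B}\langle a_v,\mu_v\rangle$. Since $\|a_v\|_2\le\sqrt q$, there is a scalar $c_v$ for which $u_v\triangleq(a_v+c_v\mathbf 1)/\sqrt q$ is a unit vector. Take $\xi,\xi',\mathcal S$ from Lemma 1, together with independent standard Gaussian vectors $g_v^\perp$ in $u_v^\perp$. Then

$$
g_v\triangleq\xi_vu_v+g_v^\perp\qquad\text{and}\qquad g'_v\triangleq\xi'_vu_v+g_v^\perp
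$$

both have the law in Definition 1. For $B\in\mathcal S$, the difference $F_B^{\mathbf g'}-F_B^{\mathbf g}$ equals $(\sigma s_B/\sqrt q)\psi_B$ plus a constant.

Let $\mu$ be either the exact or the block maximizer under $\mathbf g$, and let $\mu'$ be either one under $\mathbf g'$. Two applications of (5) give

$$
\frac{\sigma s_B}{\sqrt q}\big(\psi_B(\mu)-\psi_B(\mu')\big)=\big[F_B^{\mathbf g'}(\mu)-F_B^{\mathbf g'}(\mu')\big]+\big[F_B^{\mathbf g}(\mu')-F_B^{\mathbf g}(\mu)\big]\le2J|\partial B|.
$$

Let $\psi^+(\mathbf g)$ and $\psi^-(\mathbf g)$ be the larger and smaller values of $\psi_{\mathcal V}$ at the two maximizers under $\mathbf g$. Summing over $\mathcal S$,

$$
\psi^+(\mathbf g)-\psi^-(\mathbf g')\le\frac{4J\sqrt q}{\sigma t}\sum_{B\in\mathcal S}|\partial B|\sqrt{|B|}+\#\{\text{uncovered nodes}\}.
$$

Because $\mathbf g$ and $\mathbf g'$ have the same law, the expectation of the left side is exactly the left side of (3). By (4) and Lemma 1, the expectation of the right side is at most

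$$
\frac{24J\sqrt q\,f(k)}{\sigma t}\,n+\frac{C}{t^2}\,n\le\rho n,
$$

where we used $t^2\ge\lambda(k)^2/2$ and $f,\lambda\ge1$. This proves (3).

Finally, let $\mathbf a$ indicate the coordinates where $\mathbb E_{\mathbf g}h_{\mathbf w,\mathbf g}(\mathbf x)$ exceeds $\mathbb E_{\mathbf g}h^{\mathcal P}_{\mathbf w,\mathbf g}(\mathbf x)$. Both vectors have total mass $n$, so (3) bounds their 1-norm distance by $2\rho n$. The second has $2n^{1/4}$-uniform collective stability. ∎

### B.2 Proof of Theorem 2

For $\mathbf w$ with coupling at most $J$, write $L(\mathbf w,\mathbf z)=L_1+L_2$, where $L_1\triangleq\mathbb E_{\mathbf g}L(h^{\mathcal P}_{\mathbf w,\mathbf g},\mathbf z)$. Changing one coordinate of $\mathbf z$ changes $L_1$ by at most $n^{-3/4}$. Taking $a_v=\ell(y_v,\cdot)$ in (3) gives $|L_2|\le\rho$ for all $\mathbf z$.

Let $\Phi_i(\mathbf w)$ be the mean of $L_i$ minus its training average. Set $\Phi_i(\mathbf w)=0$ if the coupling exceeds $J$; such parameters contribute at most $\eta$ to the gap. By (1), Hoeffding's lemma and the independence of the examples,

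$$
\mathbb E\,e^{\tau\Phi_i}\le e^{\tau^2s_i^2/(2m)},\qquad s_1=\tfrac12\|\boldsymbol\Theta\|_\infty n^{-1/4},\quad s_2=\rho .
$$

Integrating over $\tau\sim\mathcal N(0,m/(2s_i^2))$ gives $\mathbb E\exp(m\Phi_i^2/(4s_i^2))\le\sqrt2$. By Markov's inequality, with probability at least $1-\delta$, both $i=1$ and $i=2$ satisfy

$$
\mathop{\mathbb E}_{\mathbf w\sim\mathbb H}\exp\big(m\Phi_i^2/(4s_i^2)\big)\le3/\delta .
$$

On this event, the Donsker–Varadhan and Jensen inequalities give $|\mathbb E_{\mathbb Q}\Phi_i|\le2s_i\Lambda$ for all $\mathbb Q$. In addition, $|\Phi_2|\le2\rho$ always. Adding the terms completes the proof. ∎

## C PROOFS OF THE LOWER BOUNDS

By rescaling the scores, we may take $\sigma=1$.

### C.1 The Graph and the Model

Let $b\triangleq2^{22}$ and $\alpha\triangleq1/(100b)$. A *level-$j$ cube* is a translate of $\{0,\dots,b^j-1\}^3$ by a vector in $b^j\mathbb Z^3$. It has $n_j\triangleq b^{3j}$ nodes. Its *children* are its $b^3$ subcubes of level $j-1$, which form a grid $[b]^3$.

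For $j\ge1$, let $A_j$ be the least power of $4$ that is at least $\sqrt{n_j\ln(j+2)}$, and let $d_j\triangleq b^j/\sqrt{A_j}$. Then

$$
b^{3j/2}\le A_j\le b^{2j},\qquad A_{j+1}\le5b^{3/2}A_j .
$$

It follows that each $d_j$ is an integer power of two, that $d_j$ divides $d_{j+1}$, and that $d_{j+1}$ divides $b^j$.

The *ports* on a face of a level-$j$ cube are the $A_j$ nodes whose two coordinates along the face are multiples of $d_j$. The graph $\Gamma_N$ has a level-$N$ cube as its node set, and it retains two kinds of lattice edges:

- all edges inside level-1 cubes, with weight $J_0\triangleq7b^2K$;
- for adjacent level-$j$ cubes with the same parent ($j\ge1$), the $A_j$ edges joining their facing ports, with weight $K$.

The absolute constant $K$ is chosen in Lemma 3.

At most $6A_j$ edges leave a level-$j$ cube. For $n_j\le k<n_{j+1}$ with $1\le j<N$, cutting into level-$j$ cubes gives $\phi_{\Gamma_N}(k)\le3A_j/n_j$. Also, $\phi_{\Gamma_N}\le3$ everywhere, and it vanishes for $k\ge n_N$. Hence, for all $k$,

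$$
\phi_{\Gamma_N}(k)\le C_1\lambda(k)/\sqrt k,\qquad C_1\triangleq12b^{3/2}.\tag{6}
$$

Labels are $\pm1$, and all true labels are $+1$. Under $\mathbb P_t$, the input at $v$ consists of its position and the number $U_v+t$, where the $U_v$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. The unary score is $(U_v+t)y_v$. The pairwise score is $J_{uv}\mathbb 1\{y_u=y_v\}$, where the edge weight $J_{uv}$ is a function of the two positions.

Perturbed MAP inference then maximizes $E(\mathbf y)+tM(\mathbf y)$, where

$$
E(\mathbf y)\triangleq\sum_v\zeta_vy_v+\sum_{uv}J_{uv}\mathbb 1\{y_u=y_v\},\qquad M(\mathbf y)\triangleq\sum_vy_v,
$$

and the fields $\zeta_v\triangleq U_v+(g_v(+1)-g_v(-1))/2$ are i.i.d. and symmetric. Denote the maximizer by $\mathbf y^t$. We first show that $\mathbf y^0$ is likely to be mostly constant.

### C.2 Weak Cubes

A labeling of a level-$j$ cube $B$, for $j\ge1$, has *type* $s\in\{\pm\}$ if at most $\alpha A_j$ ports on each face have sign $-s$. Let $F_B^s$ be the maximum, over labelings of type $s$, of the terms of $E$ internal to $B$.

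We define weakness recursively, starting from level 1. The *core* of $B$ is the set of its nodes that lie in no weak proper subcube; at level 1 it is all of $B$. The cube $B$ is *weak* if any of the following holds:

- **(W1)** $|F_B^+-F_B^-|>\alpha KA_j$.
- **(W2)** Either $j=1$ and $\sum_{v\in B}|\zeta_v|>K$, or $j\ge2$ and at least two children are weak.
- **(W3)** On some face, more than $\alpha A_j$ ports lie outside the core.

**Lemma 2.** *If $B$ is not weak, then $\mathbf y^0$ is constant on its core.*

*Proof.* At level 1, replacing a nonconstant labeling of $B$ by a constant one gains at least $J_0$. It loses at most $2K+6b^2K<J_0$, so the claim holds.

Now let $B$ have level $j+1$. It has at most one weak child, denoted $*$. By induction and (W3), each other child has a constant sign on its core, and it has the corresponding type. Suppose both signs occur. Let $I\subset[b]^3$ be the set of non-weak children with the rarer sign, say minus, so that $1\le|I|\le b^3/2$. Let $D\ge1$ count the grid edges leaving $I$, and let $D_*\le6$ count those that end at $*$ (zero if there is no weak child). We use three facts.

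*(a) $|I|\le bD$.* Route each ordered pair in $I\times I^c$ by correcting one coordinate at a time. Each grid edge is used at most $b^4/2$ times, so $|I|\,b^3/2\le Db^4/2$.

*(b) At most $8D$ faces of members of $I$ lie on the surface of $B$.* Each such face is one of the two ends of an axis-parallel line that meets $I$. At most $3|I|/b\le3D$ of these lines are contained in $I$, and at most $D$ are not.

*(c) $D_*\le D/3$.* Suppose first that $I$ contains a whole line. All $b$ planes perpendicular to it meet $I$, and at most $b/2$ of them are contained in $I$. So $D\ge b/2\ge18$. Otherwise, note that each neighbor of $*$ in $I$ lies on two lines that miss $*$. These $2D_*$ lines are distinct, and each contains an edge leaving $I$ that does not end at $*$.

Relabel every child in $I$ with a maximizer for its $F^+$. In units of $KA_j$, the energy changes as follows.

- The internal terms lose at most $\alpha|I|$, since (W1) fails for these children.
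- Each of the at most $3|I|$ interfaces within $I$ loses at most $2\alpha$.
- Each of the at least $2D/3$ interfaces with non-weak plus children gains at least $1-4\alpha$.
- The interfaces with $*$ lose at most $D/3$ in total.
- Each surface face carries at most $A_{j+1}/b^2\le5A_j/\sqrt b$ edges, so these faces lose at most $40D/\sqrt b$ in total.

By (a), the net gain is at least

$$
D\left[\tfrac23(1-4\alpha)-\tfrac13-7\alpha b-40/\sqrt b\right]>0 .
$$

This contradicts the optimality of $\mathbf y^0$. All non-weak children therefore have the same sign, and their cores make up the core of $B$. ∎

### C.3 Weak Cubes Are Rare

**Lemma 3.** *There are absolute constants $\varepsilon\le1/16$ and $K$ such that a level-$j$ cube is weak with probability $p_j\le\varepsilon/j^2$.*

*Proof.* Put $\omega\triangleq4e\varepsilon/\alpha$. Choose $\varepsilon\le1/16$ so small that

$$
4b^6\varepsilon\le1/3,\qquad 8\omega^2\le1/2,\qquad 96\omega^2\le\varepsilon/3 .
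$$

We show by induction on $j$ that each of (W1)–(W3) has probability at most $\varepsilon/(3j^2)$. Weakness depends only on the fields inside a cube, so it is i.i.d. across the cubes of one level.

*(W1).* The difference $F_B^+-F_B^-$ has mean zero by symmetry, and it is 2-Lipschitz in each $\zeta_v$. Gaussian concentration given $(U_v)$, followed by McDiarmid's inequality, gives

$$
\Pr\{|F_B^+-F_B^-|>u\}\le4e^{-u^2/(32n_j)}.
$$

At $u=\alpha KA_j$, this is at most $4(j+2)^{-\alpha^2K^2/32}$. For large $K$, it is at most $\varepsilon/(3j^2)$ for all $j$. This is the step that needs the factor $\sqrt{\ln(j+2)}$ in $A_j$.

*(W2).* For $j=1$, take $K$ large. For $j\ge2$, the probability is at most $b^6p_{j-1}^2\le4b^6\varepsilon^2/j^2\le\varepsilon/(3j^2)$.

*(W3).* Fix a face. For $1\le i<j$, let $R_i$ be the fraction of its ports that lie in weak level-$i$ cubes. The ports are divided equally among

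$$
m_i=\min\{b^{2(j-i)},A_j\}\ge b^{3(j-i)/2}
$$

cubes of level $i$. So $m_iR_i$ is binomial with parameters $m_i$ and $p_i$.

Set $\alpha_i\triangleq\frac\alpha4(i^{-2}+2^{-(j-i)})$. Then $\sum_i\alpha_i\le\alpha$, and

$$
\alpha_im_i\ge\frac\alpha4\Big(\frac{b^{3/2}}2\Big)^{j-i}\ge2(j-i),\qquad\frac{ep_i}{\alpha_i}\le\omega\min\Big\{1,\frac{2^{j-i}}{i^2}\Big\}.
$$

The Chernoff bound and the inequality $j/i\le2^{j-i}$ give

$$
\Pr\{R_i>\alpha_i\}\le\Big(\frac{ep_i}{\alpha_i}\Big)^{\alpha_im_i}\le\omega^{2(j-i)}\frac{2^{j-i}}{i^2}\le\frac{(8\omega^2)^{j-i}}{j^2}.
$$

Summing over $i$ and the six faces gives at most $96\omega^2/j^2\le\varepsilon/(3j^2)$. ∎

The expected fraction of nodes lying in some weak cube is at most $2\varepsilon\le1/8$. With probability at least $1/2$, this fraction is at most $1/4$. In that case the top cube is not weak, and Lemma 2 gives $|M(\mathbf y^0)|\ge n_N/2$. By symmetry,

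$$
\Pr\{M(\mathbf y^0)\ge n_N/2\}\ge1/4.\tag{7}
$$

### C.4 Proofs of Theorem 3 and Corollary 3

**The risk is steep in $t$.** Let

$$
\Psi\triangleq\max_{\mathbf y}E(\mathbf y)-\max_{M(\mathbf y)\ge n_N/2}E(\mathbf y).
$$

This is 2-Lipschitz in each field, and $\operatorname{Var}\zeta_v\le3/2$. The Efron–Stein inequality gives $\operatorname{Var}\Psi\le6n_N$. By (7), $\Psi=0$ with probability at least $1/4$. Hence $(\mathbb E\Psi)^2/4\le6n_N$, and so $\mathbb E\Psi\le5\sqrt{n_N}$.

For $t>0$, comparing $\mathbf y^t$ with the constrained maximizer gives $M(\mathbf y^t)\ge n_N/2-\Psi/t$. At $t_0\triangleq20/\sqrt{n_N}$, therefore, $\mathbb EM(\mathbf y^{t_0})\ge n_N/4$. By symmetry, $\mathbb EM(\mathbf y^0)=0$. The expected number of errors thus falls by at least $n_N/8$ between $t=0$ and $t=t_0$.

Divide $[0,t_0]$ into $\lceil20\pi\sqrt m\rceil\le64\sqrt m$ equal intervals. One of them has endpoints $t,t'$ at which the expected numbers of errors differ by at least $n_N/(512\sqrt m)$, and $|t-t'|\le1/(\pi\sqrt{mn_N})$.

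**The endpoints are hard to distinguish.** The square root of the density of $U_v$ is absolutely continuous, and its derivative has $L^2$ norm $\pi/2$. The squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ between its two shifts is thus at most $\pi^2(t-t')^2/4$. This quantity is subadditive over the $mn_N$ independent coordinates. So $\mathbb P_t^m$ and $\mathbb P_{t'}^m$ are at total variation distance at most $1/2$.

Now pad $\Gamma_N$ to $n$ nodes with isolated nodes whose data are deterministic and do not depend on $t$. By Le Cam's two-point argument, under one of $\mathbb P_t$ and $\mathbb P_{t'}$, any estimator misses the risk by at least

$$
\frac{n_N}{1024\,n\sqrt m}\tag{8}
$$

with probability at least $1/4$.

**Choice of $N$.** For Theorem 3, take the largest $N$ with $n_N\le r_f(n)n/C_1$. Since $r_f(n)\ge1/\lambda(n)$, we have $N\ge1$ once $n$ exceeds an absolute constant $n_0$. By (6), the padded graph satisfies

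$$
\phi_G(k)\le r_f(n)\lambda(k)/\sqrt k\le f(k)/\sqrt k\qquad\text{for all }k\le n,
$$

so $G\in\mathcal G_f$. Maximality of $N$ gives $n_N/n\ge r_f(n)/(C_1b^3)$, and (8) proves the theorem.

For Corollary 3, take the largest level-$N$ cube that fits in the grid, so that $n_N/n\ge b^{-3}$. Give weight zero to every edge not in $\Gamma_N$, and apply (8). ∎
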